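# Block Diagonal Matrices and Off-Grid Sinusoids: A Square-Root Law for the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaussian block diagonal matrices satisfy the Restricted Isometry Property (RIP) almost as efficiently as dense ones when signals are sparse in the discrete Fourier basis. We ask how much of this survives when the frequencies leave the Fourier grid. Consider length-$\tilde N$ sums of $S$ sinusoids with arbitrary frequencies, measured by $J$ blocks of equal size, where $2\le J\le cS^2$ and $S\sqrt J\le\tilde N$. We show that the number of rows needed for the RIP with constant $1/2$ has exact order $S\sqrt J\log(e\tilde N/(S\sqrt J))$. Gaussian blocks attain this order, and no choice of blocks improves it, even on a twice-oversampled grid. We also give upper and lower bounds for smaller oversampling factors. The loss comes from the ends of the observation window: if the outer blocks receive more rows, $J+O(S\log^2(2S)\log J\log\tilde N)$ rows suffice.

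**Index Terms**—Compressive Sensing, Block Diagonal Matrices, Restricted Isometry Property, Off-Grid Frequencies

## I. Introduction

Much of compressive sensing rests on measurement matrices that nearly preserve the norms of all sparse signals. Dense random matrices do this with very few rows, but each row must see the whole signal. When data arrive in pieces that have to be compressed separately, the measurement matrix is necessarily block diagonal.

Specifically, let $\tilde N=JN$ and split $x=(x(t))_{0\le t<\tilde N}$ into consecutive blocks $x_1,\dots,x_J\in\mathbb C^N$. Block $j$ is measured by an $M_j\times N$ matrix $\Phi_j$, so that
$$\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_J),\qquad \tilde M=M_1+\dots+M_J .$$
The blocks are *equal* if $M_j=M$ for all $j$. We call $\Phi$ a *Gaussian Distinct Block Diagonal* (DBD) matrix if the entries of the blocks are independent and those of $\Phi_j$ are $N(0,1/M_j)$.

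Yap, Eftekhari, Wakin and Rozell [1] found that this architecture costs only logarithmic factors for frequency-sparse signals, however many blocks there are. There, frequency-sparse means that every frequency is a multiple of $2\pi/\tilde N$. Physical frequencies need not be aligned with the observation window in this way. Does the conclusion depend on the alignment?

Our main result is that it does. With equal blocks and $J\le cS^2$, leaving the grid costs a factor $\sqrt J$ in the undersampled regime. This is the geometric mean of the best and worst coherence penalties in [1]. We also show that unequal numbers of rows, a generalization proposed for study in [1], reduce the penalty to logarithmic factors.

## II. Background and Related Work

Throughout, $C,c>0$ are absolute constants that may change from line to line.

### A. The RIP for Sums of Sinusoids

Let $\Sigma_S$ be the set of signals
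$$x(t)=\sum_{k=1}^S c_ke^{i\omega_kt},\qquad 0\le t<\tilde N,\quad c_k\in\mathbb C,\ \omega_k\in\mathbb R .$$
No separation between frequencies is assumed. For an integer $P\ge\tilde N$, let $\Sigma_{S,P}$ be the subset with all $\omega_k\in(2\pi/P)\mathbb Z$.

**Definition II.1.** The *isometry constant* of $\Phi$ on $\Sigma$ is
$$\delta(\Phi,\Sigma)=\sup\big\{\,\big|\|\Phi x\|_2^2-\|x\|_2^2\big| : x\in\Sigma,\ \|x\|_2\le1\big\}.$$

This is the dictionary RIP of [4]. A small constant on $\Sigma_{2S}$ means that signals in $\Sigma_S$ are stably determined by their measurements.

### B. Coherence and Oversampling

Write $P=(1+\rho)\tilde N$. A signal in $\Sigma_{S,P}$ extends periodically, and a stretch of $\rho J$ blocks in each period goes unobserved. For $\rho\le1$, a dense Gaussian matrix needs only $O(S\log(e\tilde N/S))$ rows at fixed accuracy [4]. Coherence also gives no sign of trouble, since $\Sigma_{S,2\tilde N}$ is generated by two orthobases of coherence one. However, neighboring frequencies can cancel, and the energy that remains can collect next to the unobserved stretch.

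### C. Related Work

For $\rho=0$, the bound of [1] was improved in [2] to $\tilde M\ge C\delta^{-2}S\log^2S\log^2\tilde N$. Extensions to multi-sensor systems and group sparsity [5], [6] also concern orthobases. The dictionary RIP for randomly subsampled orthogonal matrices is proved in [7] in terms of a localization factor, which is bounded there for Fourier frames of small redundancy. Spectral compressive sensing [8] handles oversampling by keeping frequencies apart.

Our upper bound needs a pointwise estimate for exponential sums. The standard one [9], [10] bounds $|x(t)|^2/\|x\|_2^2$ by $CS/\ell$ at distance $\ell$ from an endpoint, which would lead to a penalty of $J$. We prove the stronger, $\rho$-dependent estimate that we need (Lemma IV.2). Zhang [11] recently obtained polynomial-like behavior in the related problem of growth outside the window.

Several ideas are borrowed. Reproducing filters on intervals that shrink toward the endpoints appear in Ostrovskii [12], following Juditsky and Nemirovski. Our chaining step follows [2], [15], [17]. Lemma V.1 builds a multiplier in the spirit of Beurling and Malliavin, and its part (b) is a Bernstein inequality of the kind studied by Dyakonov [14]. The lower bound exploits the endpoint concentration of polynomials, familiar from the instability of equispaced sampling [13].

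## III. RIP for DBD Matrices Off the Grid

In this section $J\ge2$, and $\Sigma$ denotes one of the following:

- $\Sigma_{S,P}$, with $P=(1+\rho)\tilde N$ and $0\le\rho\le1$;
- $\Sigma_S$, in which case we set $\rho=1$.

Put
$$\kappa=\sqrt{1+\rho J},\qquad \mathcal L=\log\big(e+\tilde N/(\kappa S)\big).$$

**Theorem III.1.** *Let $\Phi$ be a Gaussian DBD matrix with equal blocks, and let $0<\delta<1$. If*
$$\tilde M\ge C\delta^{-2}S\,(\kappa+\log^6J)\,\mathcal L,$$
*then $\delta(\Phi,\Sigma)\le\delta$ with probability at least $1-\exp(-c\delta^2\max\{M,\tilde M/(\kappa S)\})$.*

The converse holds for every block diagonal matrix, including those designed for the signal model.

**Theorem III.2.** *Let $\Phi$ have arbitrary complex blocks and satisfy $\delta(\Phi,\Sigma)\le1/2$. Let $1\le j\le\rho J$ be an integer and put $s=S\sqrt{\rho j/J}$. If $C\le s\le jN$, then*
$$M_1+\dots+M_j\ge c\,s\log(ejN/s).$$

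Taking $j=1$, and noting that $\log^6J\le C\sqrt J$, we obtain the threshold.

**Corollary III.3.** *Suppose $J\le c\rho S^2$ and $S\sqrt{\rho J}\le\tilde N$. Suppose also that $\rho=1$ or $\rho J\ge\log^{12}(2J)$. Then the least $\tilde M$ for which some block diagonal matrix with equal blocks has $\delta(\Phi,\Sigma)\le1/2$ is, up to absolute constants,*
$$S\sqrt{\rho J}\,\log\frac{e\tilde N}{S\sqrt{\rho J}} .$$
*Gaussian DBD matrices attain this order.*

Theorem III.2 also applies to the discrete random demodulator [3], for which $M=1$. Take $\rho=1$, $C\le S\le\sqrt{\tilde N}$, and $j=\lceil C^2J/S^2\rceil$ with $C$ large. The theorem rules out $j=1$, so $j\le2C^2J/S^2$, and it then gives $\tilde M\ge cS^2\log(e\tilde N/S^2)$. Off the grid, the RIP for this device therefore requires a number of measurements at least quadratic in the sparsity.

The remedy is to move rows toward the ends of the window.

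**Theorem III.4.** *Let $0<\delta<1$ and $R\ge C\delta^{-2}S\log^2(2S)\log J\log\tilde N$. Let $\Phi$ be a Gaussian DBD matrix with*
$$M_j=\big\lceil R\,J^{-1/4}\min(j,J+1-j)^{-3/4}\big\rceil .$$
*Then $\tilde M\le J+8R$, and $\delta(\Phi,\Sigma_S)\le\delta$ with probability at least $1-\exp(-c\delta^2R/S)$.*

With this allocation, arbitrary frequencies are covered within the order of rows that [2] requires on the grid.

## IV. Proof of Theorems III.1 and III.4

We cut the window into dyadic pieces and show that the signal is compressible on each piece. We then bound the expected distortion piece by piece and finish with a tail bound.

### A. Important Lemmas

For a set of signals $T$, write $\Delta(T)=\sup_{x\in T}|\|\Phi x\|_2^2-\|x\|_2^2|$. Restrictions $x|_I$ are extended by zero. The first lemma is the expectation form of [15, Thm. 3.1], applied to DBD matrices as in [2].

**Lemma IV.1.** *Let $\Phi$ be a Gaussian DBD matrix, and let $T$ be a subset of the unit ball containing $0$. Let $\gamma$ be Talagrand's $\gamma_2$ functional of $T$ for the norm $\max_j\|x_j\|_2/\sqrt{M_j}$. Then $\mathbb E\Delta(T)\le C(\gamma+\gamma^2)$.*

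We use the following standard facts [16]. Up to constants, $\gamma_2$ is at most Dudley's entropy integral, and for a Euclidean norm it is at most the Gaussian width. For $s>0$, the set
$$\mathcal K_{D,s}=\{\alpha\in\mathbb C^D:\|\alpha\|_2\le1,\ \|\alpha\|_1\le\sqrt s\}$$
has Gaussian width at most $C\sqrt{s\log(e+D/s)}$. For integer $s$, it lies in twice the convex hull of the $s$-sparse unit vectors.

The second lemma is proved in Section V.

**Lemma IV.2.** *Let $V$ be the span of at most $S$ sequences $(e^{i\omega_kt})_{t\in\mathbb Z}$ with real frequencies, and let*
$$\lambda_n(t)=\sup\Big\{|f(t)|^2: f\in V,\ \sum_{v=0}^{n-1}|f(v)|^2\le1\Big\}.$$
*For $1\le\ell\le n$,*
$$\sum_{t=0}^{\ell-1}\lambda_n(t)\le C\,\frac Sn\sqrt{\ell(\ell+g)} .$$
*Here one may always take $g=n$. If all $\omega_k\in(2\pi/P)\mathbb Z$ with $P\ge n$, one may take $g=P-n$.*

For an integer interval $I$, put $D=2|I|$ and define the contraction
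$$(E_I\alpha)(t)=D^{-1/2}\sum_{k=0}^{D-1}\alpha_ke^{2\pi ikt/D},\qquad t\in I .$$
Let $T(I,s)=E_I\mathcal K_{D,s}$.

**Lemma IV.3.** *Let $I=[a,b)$ with $a\ge0$, $1\le|I|\le a+1$ and $b\le2\tilde N/3$. If $x\in\Sigma$ and $\|x\|_2\le1$, then $x|_I\in C\,T(I,s_I)$, where*
$$s_I=\frac{S|I|}{\tilde N}\Big(1+\frac{\rho\tilde N}{a+1}\Big)^{1/2}.$$

*Proof:* Let $V$ be spanned by the sinusoids in $x$. Set
$$w=\lfloor|I|/4\rfloor,\qquad n=\tilde N-(b+w-1),\qquad \ell=\min(a-w+1,n).$$
Then $n\ge\tilde N/6$ and $(a+1)/6\le\ell\le a+1$. Lemma IV.2 applies with $g\le\rho\tilde N+3(a+1)$, so some $0\le t_0<\ell$ has $\lambda_n(t_0)\le Cs_I/|I|$. By the Riesz representation theorem and the shift invariance of $V$, there is $\phi\in\mathbb C^n$ with $\|\phi\|_2^2\le Cs_I/|I|$ and
$$f(t)=\sum_{v=0}^{n-1}\phi(v)f(v+t-t_0)\qquad(f\in V,\ t\in\mathbb Z).$$
For $t\in[a-w,b+w)$, this formula uses only samples in $[0,\tilde N)$. On that interval, $x$ therefore agrees with a convolution whose Fourier transform has $L^1$ norm at most $\|\phi\|_2$. Here and below the circle has measure one.

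The cutoff $\chi=(w+1)^{-1}\mathbf 1_{[a-w,b)}*\mathbf 1_{[0,w]}$ takes values in $[0,1]$, equals one on $I$, and is supported in $[a-w,b+w)$. By Cauchy–Schwarz, $\|\hat\chi\|_{L^1}\le\sqrt5$. Hence $\|\widehat{\chi x}\|_{L^1}\le\sqrt5\|\phi\|_2$.

The support of $\chi x$ has length at most $D$, so $\alpha_k=D^{-1/2}\widehat{\chi x}(2\pi k/D)$ satisfies $E_I\alpha=x|_I$ and $\|\alpha\|_2\le1$. Comparing the sum of the $|\alpha_k|$ with the corresponding integral, by Bernstein's inequality in $L^1$, gives $\|\alpha\|_1\le C\sqrt D\,\|\widehat{\chi x}\|_{L^1}\le C\sqrt{s_I}$. ∎

**Lemma IV.4.** *Let $I$ be a union of $B$ consecutive blocks of a Gaussian DBD matrix, each with at least $M_I$ rows. For $s>0$, put $\beta=\min(\lceil s\rceil,B)$. Then $\mathbb E\Delta(T(I,s))\le C(\gamma+\gamma^2)$, where*
$$\gamma^2=\frac{s}{BM_I}\,\log(2B)\,\log^2(2\beta)\,\log\Big(e+\frac{\beta|I|}s\Big).$$

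*Proof:* We have $T(I,s)=\sqrt s\,T(I,1)$ for $s<1$ and $T(I,s)=T(I,D)$ for $s>D$. After rounding, we may thus assume that $s$ is an integer in $[1,D]$. By convexity and polarization, $\Delta(T(I,s))\le C\Delta(T')$, where $T'$ is the image under $E_I$ of the $2s$-sparse vectors in the unit ball.

We cover $T'$ in the norm $\|y\|_*=\sqrt B\max_j\|y_j\|_2$. Each column of $E_I$ has norm $1/\sqrt2$. Hence $\|E_I\alpha\|_*\le\sqrt\beta\|\alpha\|_2$ for $2s$-sparse $\alpha$. A volume estimate on each support gives
$$\log\mathcal N(r)\le Cs\log(e+D/s)+4s\log(1+2\sqrt\beta/r).\tag{1}$$

For $1\le r\le\sqrt\beta$ we use Maurey's method. Each coefficient vector is the mean of a random vector with values in $\{\pm2\sqrt s\,e_k,\pm2i\sqrt s\,e_k\}$. Average $v$ independent copies and apply $E_I$. Symmetrization and the subgaussian tail of Hilbert-valued Rademacher sums, applied to the $B$ blocks, bound the expected error by $C\sqrt{s\log(2B)/v}$. Take $v=\lceil Cs\log(2B)/r^2\rceil\ge s/\beta$. There are at most $\binom{4D+v}{v}$ possible averages, so
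$$\log\mathcal N(r)\le Cr^{-2}s\log(2B)\log(e+\beta|I|/s).\tag{2}$$
Insert (1) for $r\le1$ and (2) for $1\le r\le\sqrt\beta$ into Dudley's integral, divide by $\sqrt{BM_I}$, and apply Lemma IV.1. ∎

### B. Bounding Expectation

The form $\|\Phi x\|_2^2-\|x\|_2^2$ is additive over blocks. Time reversal preserves $\Sigma$ and both allocations of rows, so it suffices to treat the first $\lceil J/2\rceil$ blocks. The remaining blocks are handled identically. Let $x$ range over the unit ball of $\Sigma$, and put $K=\kappa S/J$.

*The first block.* Split $[0,N)$ into the nonempty intervals $I=[\lfloor2^{-i-1}N\rfloor,\lfloor2^{-i}N\rfloor)$, $i\ge0$. Lemma IV.3 gives $x|_I\in C\,T(I,2^{-i/2}K)$. Since $|I|/(2^{-i/2}K)\le\tilde N/(\kappa S)$, this set has Gaussian width at most $C2^{-i/4}\sqrt{K\mathcal L}$. Summing the widths shows that Lemma IV.1 applies to the set of all $x_1$, with parameter $\gamma_*$ satisfying
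$$\gamma_*^2\le CK\mathcal L/M_1 .$$

*The other blocks.* For $k\ge0$, let $I_k$ be the part of $[2^kN,2^{k+1}N)$ under consideration. If nonempty, it consists of $B_k\le2^k\le J$ blocks. Lemma IV.3 gives
$$x|_{I_k}\in C\,T(I_k,s_k),\qquad s_k=B_kS\kappa_k/J,\qquad \kappa_k=\sqrt{1+2^{-k}\rho J}.$$
Let $\gamma_k$ be the corresponding parameter in Lemma IV.4. With $\Gamma=\gamma_*+\sum_k\gamma_k$, the blocks under consideration contribute at most $C(\Gamma+\Gamma^2)$ to $\mathbb E\,\delta(\Phi,\Sigma)$.

For equal blocks, use $|I_k|/s_k=\tilde N/(S\kappa_k)\le2^{k/2}\tilde N/(\kappa S)$ to obtain
$$\gamma_*^2\le C\frac{\kappa S\mathcal L}{\tilde M},\qquad \gamma_k^2\le C\frac{S\mathcal L}{\tilde M}(1+2^{-k/2}\kappa)(k+1)^4 .$$
The factor $2^{-k/2}$ absorbs the chaining logarithms in the leading term, and
$$\Gamma\le C\big(\sqrt\kappa+\log^3J\big)\sqrt{S\mathcal L/\tilde M}.$$

For the allocation of Theorem III.4, summation gives $\tilde M\le J+8R$. Here $\rho=1$, $s_k\le2S$, and
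$$\frac K{M_1}\le C\frac SR J^{-1/4},\qquad \frac{s_k}{B_kM_{I_k}}\le C\frac SR\Big(\frac{2^k}J\Big)^{1/4}.\tag{3}$$
The sum is again geometric, so $\Gamma^2\le C(S/R)\log^2(2S)\log J\log\tilde N$.

Under the hypotheses of either theorem, we conclude that $\mathbb E\,\delta(\Phi,\Sigma)\le\delta/6$.

### C. Tail Bound

Let $Z=\sup|\|\Phi x\|_2-1|$, the supremum being over unit vectors in $\Sigma$. Then $Z\le\delta(\Phi,\Sigma)\le2Z+Z^2$. As a function of the underlying standard Gaussians, $Z$ has squared Lipschitz constant at most
$$\sigma^2=\sup_x\max_j\|x_j\|_2^2/M_j .$$
Gaussian concentration gives $Z\le\delta/3$, and hence $\delta(\Phi,\Sigma)\le\delta$, except with probability $\exp(-\delta^2/(72\sigma^2))$.

The inclusions above give $\|x_1\|_2^2\le CK$, and $\|x_j\|_2^2\le Cs_k/B_k\le CK$ for blocks in $I_k$. For equal blocks, $\sigma^2\le C\min(1,K)/M$. For Theorem III.4, (3) gives $\sigma^2\le CS/R$. Both theorems follow. ∎

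## V. Proof of Lemma IV.2

Let $\mathbb T$ be the unit circle, $m$ its normalized arc length, and $\|\cdot\|$ the norm of $L^2(m)$. Let $\nu_P$ be the uniform probability measure on the $P$th roots of unity. The operator $\Pi$ keeps the Fourier coefficients of nonnegative index.

### A. A Notch Filter

Given a function $H$ and a number $L$, call $Y$ *admissible* if:

- $HY$ extends smoothly to $\mathbb T$ and has no coefficients of index below $-L$;
- $\bar HY$ has coefficients only at negative indices.

**Lemma V.1.** *Let $\zeta_1,\dots,\zeta_q\in\mathbb T$ be distinct, and let $L\ge1$ with $L>q$. There is a function $H$, analytic in the disc and smooth up to the boundary, with $|H|\le1$ and $H(\zeta_k)=0$. There are also a function $u\ge0$ on $\mathbb T$ and increasing sets $\Omega_A\subset\mathbb T$, $A\ge1$, containing the $\zeta_k$, such that:*

*(a) For $P\ge L$, $\ \nu_P(\Omega_A)\le CAq/L$ and $\int_{\mathbb T\setminus\Omega_A}u\,d\nu_P\le Cq/A$.*

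*(b) For admissible $Y$, $\ \|(HY)'\|\le CL\|HY\|$.*

*(c) For $\zeta\in\mathbb T\setminus\Omega_1$, we have $|H(\zeta)|=1$, and every admissible $Y$ satisfies*
$$|\Pi(HY)(\zeta)|^2+|\Pi(|H|^2Y)(\zeta)|^2\le Cu(\zeta)\|HY\|^2 .$$

*Proof:* If $q=0$, take $H=1$, $u=0$ and $\Omega_A=\emptyset$. Otherwise write $a_k=r_k\zeta_k$ and maximize
$$\sum_{j,k}\log|1-\bar a_ja_k|+(L-q)\sum_k\log r_k$$
over $r\in(0,1)^q$. The expression tends to $-\infty$ at the boundary, so it has an interior maximizer. The first-order conditions say that $u(a_k)=L$ for every $k$, where
$$u(z)=\sum_ju_j(z),\qquad u_j(z)=\operatorname{Re}\frac{1+\bar a_jz}{1-\bar a_jz}=\frac{1-|a_jz|^2}{|1-\bar a_jz|^2}.$$
The function $u$ is harmonic, and $\int u\,dm=q$. On $\mathbb T$, $u_j$ is the Poisson kernel of $a_j$. Since $u_k(a_k)\le L$, the number $y_k=1-r_k$ is at least $1/(2L)$.

Given $z\in\mathbb T$, let $a_k$ be the point nearest to it. Then $|1-\bar a_ja_k|\le|z-a_j|+|z-a_k|\le2|z-a_j|$ for all $j$. Thus $u_j(z)\le4u_j(a_k)$, and
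$$u\le4L\quad\text{on }\mathbb T.\tag{4}$$

Fix a smooth $\psi:\mathbb T\to[0,1]$ that vanishes near $1$ and equals one where $|1-z|\ge1$. Let $\varphi$ be analytic with boundary real part $-\psi\log|1-z|$, and put $h=(1-z)e^\varphi$. On $\mathbb T$ we have $|h|=|1-z|^{1-\psi}\le1$, and $h/\bar h=-ze^{2i\operatorname{Im}\varphi}$ is smooth. Define
$$b_k(z)=\bar\zeta_k\frac{z-a_k}{1-\bar a_kz},\qquad H=\prod_kh\circ b_k,\qquad \Omega_A=\bigcup_k\{z\in\mathbb T:|z-\zeta_k|\le Ay_k\}.$$
For $z\in\mathbb T$,
$$|1-b_k(z)|^2=\frac{(1+r_k)^2|z-\zeta_k|^2}{y_k^2+r_k|z-\zeta_k|^2}.$$
This vanishes at $\zeta_k$ and is at least one off $\Omega_1$. Hence $H(\zeta_k)=0$, and $|H|=1$ off $\Omega_1$.

The angular derivative of $\arg b_k$ is $u_k$, and $|u_k'|\le2u_k/y_k\le4Lu_k$. With (4), this shows that $\Theta=H/\bar H$ is a smooth unimodular function and
$$|H'|\le Cu,\qquad|\Theta''|\le CL^2\quad\text{on }\mathbb T.\tag{5}$$

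(a) On $\mathbb T$ we have $u_k(z)\le\min(2/y_k,\,8y_k/|z-\zeta_k|^2)$. If $|\zeta-\zeta_k|\le Ay_k$, splitting the Poisson integral at distance $2Ay_k$ from $\zeta$ gives
$$L=u(a_k)=\int u_ku\,dm\le CA\,\mathcal Mu(\zeta),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The weak $(1,1)$ inequality yields $m(\Omega_A)\le CAq/L$. Every component of $\Omega_A$ has length at least $1/L\ge1/P$, so $\nu_P(\Omega_A)\le Cm(\Omega_A)$. The bound on $u_k$, together with $y_k\ge1/(2P)$, also gives $\int_{\mathbb T\setminus\Omega_A}u_k\,d\nu_P\le C/A$.

(b) Let $T\ge L$. By (5) and Jackson's theorem, some trigonometric polynomial $\Theta_T$ of degree at most $T$ has $\|\Theta-\Theta_T\|_\infty\le C(L/T)^2$. Now $HY=\Theta\bar HY$, while $\Theta_T\bar HY$ has no coefficients above $T$. The part of $HY$ above index $T$ therefore has norm at most $C(L/T)^2\|HY\|$. Summing over $T=L,2L,4L,\dots$ proves (b).

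(c) Let $\eta=H(\zeta)$. Since $|H-\eta|^2\le2\operatorname{Re}(1-\bar\eta H)$, the Poisson formula and Fatou's lemma give
$$\int\frac{|H(z)-\eta|^2}{|z-\zeta|^2}\,dm(z)\le\lim_{r\uparrow1}\frac{2\operatorname{Re}(1-\bar\eta H(r\zeta))}{1-r^2}\le|H'(\zeta)|\le Cu(\zeta).\tag{6}$$
The function $G=(H-\eta^2\bar H)Y=(1-\eta^2\bar\Theta)HY$ is smooth. By admissibility, $\Pi G=\Pi(HY)$ and $\Pi(\bar HG)=\Pi(|H|^2Y)$. The inequality $|\operatorname{Im}w|\le|w||1-w|$, applied to $w=\bar\eta H$, gives
$$|\bar HG|\le|G|\le2|H-\eta|\,|HY| .$$
Every smooth $G_0$ vanishing at $\zeta$ satisfies $\Pi G_0(\zeta)=\int G_0(z)(1-\zeta\bar z)^{-1}dm(z)$, as one checks on the functions $z^t-\zeta^t$. Apply this to $G$ and $\bar HG$, and then use Cauchy–Schwarz and (6). ∎

### B. Bounding Spectral Leakage

Fix a small absolute constant $\varepsilon$. Since $\lambda_n(t)\le1$ for $0\le t<n$, we may assume $S\le\varepsilon^2n$. Write $f\in V$ as $f(t)=\sum_{\xi\in\Lambda}c_\xi\bar\xi^{\,t}$, with $\Lambda\subset\mathbb T$ and $|\Lambda|\le S$. The polynomial $F(z)=\sum_{t=0}^{n-1}f(t)z^t$ determines $f$.

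We will apply Lemma V.1 with
$$L=\min(\varepsilon n,\ g+\ell),\qquad q\le CSL/n .\tag{7}$$
For a suitable measure $\nu$, we construct a linear map $f\mapsto X$ such that
$$f(t)=\int X(z)\bar z^{\,t}d\nu(z)\quad(0\le t<n),\qquad \int|X|^2d\nu\le C\|F\|^2,\tag{8}$$
$$|X(\zeta)|^2\le Cu(\zeta)\|F\|^2\qquad\text{for }\zeta\in\operatorname{supp}\nu\setminus(\Omega_1\cup\Lambda).\tag{9}$$

*Case 1: $g+\ell\ge\varepsilon n$.* Use the points of $\Lambda$ as nodes, and take $\nu=\nu_n$ and $X=F$. Then (7) and (8) hold. Summing geometric series gives $F=Y_0-z^nY_1$, where
$$Y_0=\sum_\xi\frac{c_\xi}{1-\bar\xi z},\qquad Y_1=\sum_\xi\frac{c_\xi\bar\xi^{\,n}}{1-\bar\xi z}.$$
Both $HY_i$ are smooth and analytic. On $\mathbb T$, the conjugate of $\bar H/(1-\bar\xi z)$ is $zH/(z-\xi)$, which is analytic and vanishes at $0$. Hence both $Y_i$ are admissible.

The first $n$ coefficients of $HY_0$ are those of $HF$. By (b), the remaining ones have norm at most $C\varepsilon\|HY_0\|\le\frac12\|HY_0\|$. Thus $\|HY_0\|\le2\|F\|$, and consequently $\|HY_1\|\le3\|F\|$. Since $\Pi(HY_i)=HY_i$, part (c) proves (9).

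*Case 2: $g+\ell<\varepsilon n$.* Now $f$ has period $P=n+g$, and we take $\nu=\nu_P$. Let $U(z)=\sum_{t=-g}^{-1}f(t)z^t$ collect the unobserved samples. Then $F+U$ vanishes at every $P$th root of unity outside $\Lambda$.

Put $p=\lfloor\varepsilon P/L\rfloor\ge1$. Partition $\mathbb T$ into half-open arcs whose measures are multiples of $1/P$ between $p/P$ and $2p/P$. Call an arc *heavy* if more than half of its roots of unity belong to $\Lambda$. Place one node in each heavy arc. Then $q\le2S/p\le4SL/(\varepsilon P)<L$, so Lemma V.1 applies and (7) holds.

Since $g\le L$, the function $U$ is admissible. Put $G=HU$. On each arc $\mathcal I$, the fundamental theorem of calculus gives
$$\int_{\mathcal I}|G|^2dm\le2m(\mathcal I)\inf_{\mathcal I}|G|^2+C(\varepsilon/L)^2\int_{\mathcal I}|G'|^2dm .$$
On a heavy arc the infimum is zero. On any other arc, $|G|\le|F|$ at half of the roots or more, so $m(\mathcal I)\inf_{\mathcal I}|G|^2\le2\int_{\mathcal I}|F|^2d\nu$. Summing and using (b), we find $\|G\|^2\le4\|F\|^2+C\varepsilon^2\|G\|^2$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, this gives $\|HU\|^2\le8\|F\|^2$.

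Split $|H|^2U=W_-+W_0+W_+$ according to whether the index lies below $-g$, in $[-g,-1]$, or above $-1$. Set $X=F+W_0$. Its coefficients occupy one period and agree with $f$ on $[0,n)$, and $\|W_0\|\le\|HU\|$. This proves (8).

At a root $\zeta\notin\Omega_1\cup\Lambda$, we have $F(\zeta)=-|H(\zeta)|^2U(\zeta)$, and so $X(\zeta)=-W_-(\zeta)-W_+(\zeta)$. Part (c) with $Y=U$ bounds $W_+(\zeta)$. The reversed polynomial $Y=z^{-g-1}\bar U$ is also admissible, and $\Pi(|H|^2Y)=z^{-g-1}\overline{W_-}$. Part (c) therefore bounds $W_-(\zeta)$ as well, proving (9).

### C. Summing Near the Endpoint

Let $(f_i)$ be an orthonormal basis of $V$ in $\ell^2[0,n)$, with images $X_i$. The squared norm of a linear functional on $V$ is the sum of its squared moduli on this basis. In particular, $\lambda_n(t)=\sum_i|f_i(t)|^2$.

Split the integral representing $f(t)$ in (8) over $E=\Omega_A\cup\Lambda$ and its complement. For each $t$, the first part is a functional of squared norm at most $C\nu(E)$. For the second part, use Bessel's inequality in $t$, and note that (9) gives $\sum_i|X_i|^2\le Cu$ on $\operatorname{supp}\nu\setminus E$. By (a) and (7),
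$$\sum_{t<\ell}\lambda_n(t)\le C\ell\,\nu(E)+C\int_{\mathbb T\setminus E}u\,d\nu\le C\frac Sn\Big(A\ell+\frac{g+\ell}A\Big).$$
Choosing $A=\sqrt{(g+\ell)/\ell}$ proves Lemma IV.2. ∎

## VI. Proof of Theorem III.2

It suffices to treat $\Sigma_{S,P}$, because $\Sigma_{S,2\tilde N}\subset\Sigma_S$. Put $g=\rho\tilde N$ and $\ell=jN\le g$, so that $s=S\sqrt{g\ell}/\tilde N$. We construct many signals that must be distinguished by the first $j$ blocks.

Let $A$ be a large absolute constant, and assume $s\ge A^3$. Until the last line, $C$ and $c$ do not depend on $A$. Set
$$d=\Big\lceil\frac{AP}{\sqrt{g\ell}}\Big\rceil,\qquad Q=\frac{P^2}{15gd^2},\qquad K=\lfloor s/A^3\rfloor .$$
Then $\ell/(60A^2)\le Q\le\ell/(15A^2)$. Also $d\le4AS/s$, so $8dK\le S$.

*A concentrated envelope.* The function
$$\theta(t)=d^2\sin\frac{\pi t}P\,\sin\frac{\pi(t+g/2)}P$$
has frequencies $0$ and $\pm2\pi/P$. On $[0,\tilde N)$ it satisfies
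$$\frac{\min(t,P-t)}{8Q}\le\theta(t)\le d^2,\qquad\text{and}\qquad\theta(t)\le1\ \text{ for }t\le Q.\tag{10}$$
Write $\theta=d^2\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, and put $p=(\sin d\vartheta/(d\sin\vartheta))^4$. This is a polynomial of degree $2d-2$ in $\theta$, so $p$ and $\theta p$ each have fewer than $4d$ frequencies, all on the grid. Both lie between $0$ and $\min(1,1/\theta)$. Moreover, $p\ge(2/\pi)^4$ wherever $\theta\le1$.

*A large family of signals.* Choose $Q'=\lfloor Q/5\rfloor$ grid frequencies $\omega_k$ separated by at least $8\pi/Q$ modulo $2\pi$. The Montgomery–Vaughan inequality [18] implies that, for every integer interval $I$,
$$\Big|\sum_{t\in I}\Big|\sum_k\alpha_ke^{i\omega_kt}\Big|^2-|I|\,\|\alpha\|_2^2\Big|\le\frac Q4\|\alpha\|_2^2 .$$
Let $x_\alpha(t)=Q^{-1/2}p(t)\sum_k\alpha_ke^{i\omega_kt}$. Applying the inequality on consecutive intervals of length $\lceil Q\rceil$ and using (10) gives
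$$c\|\alpha\|_2\le\|x_\alpha\|_2\le C\|\alpha\|_2,\qquad\|\theta x_\alpha\|_2\le C\|\alpha\|_2 .\tag{11}$$

By [19, Lemma 10.12], there are at least $(Q'/4K)^{K/2}$ subsets of $\{1,\dots,Q'\}$ of size $K$ with pairwise intersections smaller than $K/2$. Their normalized indicators form a $1$-separated set $\mathcal A$ of unit vectors. For large $A$, we have $|\mathcal A|\ge2(e\ell/s)^{K/2}$. Since $8dK\le S$, the signals $x_\alpha$, $\theta x_\alpha$ and $x_\alpha-x_{\alpha'}$ belong to $\Sigma_{S,P}$ for all $\alpha,\alpha'\in\mathcal A$. So do their modulations by grid frequencies.

*The later blocks see little.* Let $\Phi'$ consist of the first $M'=M_1+\dots+M_j$ rows of $\Phi$, and let $\Phi''$ consist of the rest. Let $w_t$ be the squared norm of column $t$ of $\Phi$. Draw $\omega$ uniformly from the $P$-point grid and put $e_\omega(t)=e^{i\omega t}$. By (10), $\theta(t)\ge\ell/(8Q)\ge A^2$ for $\ell\le t<\tilde N$. Hence, for $\alpha\in\mathcal A$,
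$$\mathbb E\|\Phi''(e_\omega x_\alpha)\|_2^2=\sum_{t\ge\ell}w_t|x_\alpha(t)|^2\le A^{-4}\,\mathbb E\|\Phi(e_\omega\theta x_\alpha)\|_2^2\le CA^{-4},$$
where the last step uses the RIP and (11). For some $\omega$, at least half of the $\alpha\in\mathcal A$ therefore satisfy $\|\Phi''(e_\omega x_\alpha)\|_2\le CA^{-2}$.

For large $A$, the RIP and (11) show that the corresponding vectors $\Phi'(e_\omega x_\alpha)$ are $c$-separated and have norms at most $C$. Comparing volumes in $\mathbb C^{M'}$ gives $(e\ell/s)^{K/2}\le C^{2M'}$. Since $K\ge s/(2A^3)$, we conclude that $M'\ge cs\log(e\ell/s)$. ∎

## VII. Summary and Future Work

The efficiency of equal blocks on frequency-sparse signals depends on observing nearly a full period. In the range of Corollary III.3, the penalty is the square root of the number of blocks missing from the period, and it is $\sqrt J$ for arbitrary frequencies. Redesigning the blocks cannot remove it, while redistributing the rows reduces it to logarithmic factors.

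Our equal-block bounds do not match when $J\gg\rho S^2$ or when $\rho J$ is below a fixed power of $\log J$. We have not shown that the logarithms in Theorem III.4 are necessary. The lower bound uses clustered frequencies and does not apply to models that enforce separation. It would be interesting to find the threshold as a function of the separation, and to treat images, where corners may be more costly than edges.
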